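\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{False Plateaus in $L_2$-regularized DNNs:\\
The Possible Shapes of the Loss--Width Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global minimum $F(n)$ of the $L_2$-regularized square loss of a ReLU network as a function of its width $n$. This curve is nonincreasing and eventually constant, and the width at which it flattens has been proposed as a measure of sparsity. We ask whether a flat stretch must be the final one, and we determine all possible curves up to an additive constant. With one hidden layer, they are exactly the curves that decrease strictly until they become constant. With two or more hidden layers, every nonincreasing, eventually constant curve occurs. Any $m$ successive drops, zero or positive, are realized exactly by $2m$ datapoints with scalar labels, and the pattern of flat steps survives small perturbations of the data.

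These false plateaus can be long and can hide almost all of the loss. For $N$ orthonormal inputs with imbalanced one-hot labels, the curve can be exactly constant from a width independent of $N$ up to a width of order $N/\log^5N$, and then fall to a vanishing fraction of that value.
\end{abstract}

\section{Introduction}

A common way to choose the size of a deep neural network (DNN) is to widen it until the loss stops improving. Under $L_2$ regularization the loss does eventually stop improving. Jacot, Golikov, Hongler and Gabriel \cite{JGHG} proved that for homogeneous nonlinearities and $N$ datapoints, the minimal loss is constant from width $N(N+1)$ on; the bound was later lowered to $N^2$ \cite{SPLN,OP}. They call this final constant part the \emph{plateau} and use its start to measure the sparsity of the optimal network. Their depth-3 experiments flatten near width 10, far below the bound.

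Reading the start of the plateau off such a plot presumes that a curve which has become flat stays flat. Is this true, even if we can compute global minima exactly? More generally, what can the loss at small widths tell us about the loss at larger ones?

For shallow networks the presumption is correct. A minimizer with an unused neuron is optimal at all widths, and the same principle applies to sums of parallel subnetworks whose penalty has matching homogeneity \cite{BMP,HV}. Strict improvement with width is also known for certain unregularized shallow problems \cite{DJK}. Standard deep networks fall outside this theory: they can have a duality gap \cite{WEP}, and weight decay makes the origin a local minimum \cite{ZLM}. These facts suggest that the presumption may fail, but they do not say which curves of global minima can occur. To our knowledge, this has not been determined at any depth.

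Inverse questions of this type have a long history in other fields, for example Bernstein's theorem on prescribed errors of polynomial approximation \cite{B} and the theorem that GMRES can follow any nonincreasing convergence curve \cite{GPS}. The difficulty here is that an exactly flat step is a statement about the global minima of two nonconvex problems.

\subsection{Contributions}

We consider fully-connected ReLU networks of any fixed depth $L$, with or without biases, and the square loss.
\begin{enumerate}
\item For $L\ge3$, we show that every finite sequence of nonnegative numbers is the sequence of drops of the minimal loss (Theorem \ref{thm:deep}). In particular, for every finite set of positive integers, there is a nonempty open set of datasets on which the loss improves at those widths and at no others.
\item For $L=2$, we show that the known obstruction is the only one: every finite sequence of positive drops occurs (Theorem \ref{thm:shallow}).
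\item We revisit the bias-free classification example that \cite{JGHG} solves for $L=2$. For $L\ge3$ and many rare classes, we show that it has a false plateau whose end is at width $\lambda^{L/(L-2)}$, up to logarithmic factors (Theorem \ref{thm:class}).
\end{enumerate}
The main tool is a criterion under which a deep optimum reduces to a shallow network followed by a chain of single neurons. It also yields a family of datasets whose representation cost has a closed form at every depth.

\section{Setup}

We use the notation of \cite{JGHG}. Let $\sigma$ be the ReLU, $X\in\R^{n_0\times N}$ the inputs, $Y\in\R^{n_L\times N}$ the labels and $\beta\ge0$ the amount of bias. Weights $\W=(W_1,\dots,W_L)$, with $W_\ell\in\R^{n_\ell\times(n_{\ell-1}+1)}$, define
\[
Z_0^\sigma=\begin{pmatrix}X\\ \beta\one^T\end{pmatrix},\qquad
Z_\ell=W_\ell Z_{\ell-1}^\sigma,\qquad
Z_\ell^\sigma=\begin{pmatrix}\sigma(Z_\ell)\\ \beta\one^T\end{pmatrix}.
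\]
We write $\bar x_a$ for the $a$-th column of $Z_0^\sigma$. When $n_L=1$, we write $y$ and $f=f_\W$ for the labels and the output $Z_L$, viewed as vectors in $\R^N$.

\subsection{The Loss--Width Curve}

For $\lambda>0$, let
\[
\mathcal L_\lambda(\W)=\|Z_L-Y\|_F^2+\lambda\|\W\|^2,
\qquad
F(n)=\min_{\W:\ n_1=\dots=n_{L-1}=n}\mathcal L_\lambda(\W).
\]
At width $0$ only the output bias remains. Averaging the error over the data would only rescale $\lambda$ and $F$. The representation cost $R(X,Y)$ is the least $\|\W\|^2$, over all widths, with $Z_L=Y$.

By \cite[Section 4]{JGHG}, $F$ is nonincreasing, and it equals a constant $F(\infty)$ for $n\ge N(N+1)$.

\begin{defn}
The \emph{drop} at width $n\ge1$ is $F(n-1)-F(n)$. A \emph{false plateau} is an interval of widths $[a,b]$, with $a<b$, such that $F(a)=F(b)>F(\infty)$.
\end{defn}

\subsection{Rescaling}

In the proofs it helps to allow a separate amount of bias $\beta_\ell\ge0$ in each $Z_\ell^\sigma$. We write $\bb=(\beta_0,\dots,\beta_{L-1})$.

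\begin{lem}\label{lem:scale}
Let $c,A>0$, and let $F$ be the curve of $(X,Y)$ with regularization $\lambda$ and biases $\beta_\ell=\beta/(cA^{L-\ell})$. Then $c^2F$ is the curve of $(cA^LX,cY)$ with regularization $c^2A^2\lambda$ and common bias $\beta$.
\end{lem}
\begin{proof}
Match $\W$ in the first problem with $\W/A$ in the second. By induction, $Z_\ell$ and $Z_\ell^\sigma$ are multiplied by $cA^{L-\ell}$. Both terms of the loss are therefore multiplied by $c^2$.
\end{proof}

\section{The Possible Curves: Shallow and Deep Networks}

The two theorems of this section describe, for each fixed $L\ge2$ and $\beta\ge0$, all sequences of drops that occur as the dataset and $\lambda$ vary.

\subsection{One hidden layer: strict decrease is the only constraint}

\begin{thm}\label{thm:shallow}
Let $L=2$ and $\beta\ge0$.
\begin{enumerate}
\item No dataset has a false plateau.
\item Let $d_1,\dots,d_m>0$. For every sufficiently small $\lambda>0$, and for every $\lambda>0$ if $\beta=0$, there is a dataset with scalar labels whose drops are $d_1,\dots,d_m,0,0,\dots$.
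\end{enumerate}
\end{thm}

The first part is the unused-neuron principle of \cite{BMP,HV}, included for completeness. The second shows that there is no law of diminishing returns: the $m$-th neuron can be worth arbitrarily more than all the previous ones together.

\subsection{Two or more hidden layers: no constraint}

\begin{thm}\label{thm:deep}
Let $L\ge3$, $\beta\ge0$ and $d_1,\dots,d_m\ge0$. For every sufficiently large $\lambda$, and for every $\lambda>0$ if $\beta=0$, there is a dataset of $N=2m$ points in $\R^m$ with scalar labels whose drops are exactly
\[
d_1,\dots,d_m,0,0,\dots.
\]
Moreover, for all datasets in a neighborhood of this one, the drop at width $n$ is positive if and only if $n\le m$ and $d_n>0$.
\end{thm}

Thus any finite initial sequence of drops is compatible with any finitely supported continuation. For example, the loss can improve at width $1$, remain constant up to width $N/2-1$, and improve again at width $N/2$. These are statements about global minima, so better optimization does not remove the flat stretch.

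\subsection{Positive residuals and antipodal inputs}

To prove that a step is exactly flat, we must show that a narrow network is as good as all networks of a larger width. We do this with the following lemma, for scalar outputs and $X\neq0$.

For $r\in(0,\infty)^N$, define
\[
P(r)=\max_{S\subset\{1,\dots,N\}}\Big\|\sum_{a\in S}r_a\bar x_a\Big\|.
\]
Call $S$ \emph{$r$-optimal} if it attains the maximum. For such a set, let
\[
w_S=\frac1{P(r)}\sum_{a\in S}r_a\bar x_a,
\qquad \phi_S=(\sigma(w_S\cdot\bar x_a))_{a\le N}.
\]
Given $t\in(0,\infty)^L$, say that a network has \emph{budget} $t$ if $\|W_\ell\|_F\le t_\ell$ for all $\ell$.

\begin{lem}\label{lem:exposed}
For each $r\in(0,\infty)^N$ and $t\in(0,\infty)^L$ there are $\kappa>0$ and $\kappa'\ge0$ with the following properties.
\begin{enumerate}
\item If a network maximizes $\langle r,f\rangle$ among networks of budget $t$, then $f=\kappa\phi+\kappa'\one$, where $\phi$ is a convex combination of at most $n_1$ of the $\phi_S$.
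\item If $\phi$ is a convex combination of $k$ of the $\phi_S$, then $\kappa\phi+\kappa'\one$ is the output of such a maximizer with hidden widths $(k,1,\dots,1)$.
\item If $\bb=0$, then $\kappa'=0$, and every network of budget $t$ satisfies $\sum_ar_a|f_a|\le P(r)\prod_\ell t_\ell$.
\end{enumerate}
\end{lem}

The proof tracks the equality case in a layer-by-layer bound of the kind used in \cite{NTS,GRS}. Aligned rank-one layers have also been obtained by duality for other special datasets \cite{EP}. What we need is that the set of maximizing outputs is convex. Let $\mathcal O_t\subset\R^N$ be the compact set of outputs of networks of budget $t$ and width $\bar n=N(N+1)$.

\begin{cor}\label{cor:positive}
Let $\hat f$ be the Euclidean projection of $y$ onto $\conv\mathcal O_t$. If $r=y-\hat f$ has positive entries and there are $k$ $r$-optimal sets, then $\hat f$ is the output of a network of budget $t$ and hidden widths $(k,1,\dots,1)$.
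\end{cor}
\begin{proof}
The projection maximizes $\langle r,\cdot\rangle$ over $\conv\mathcal O_t$, so it is a convex combination of maximizers in $\mathcal O_t$. Apply the first two parts of Lemma \ref{lem:exposed}.
\end{proof}

We apply this to \emph{antipodal inputs} $x_i^\pm=\pm s_ie_i\in\R^m$, where $s_i>0$ and $i=1,\dots,m$. We index vectors in $\R^{2m}$ accordingly, and define the norm
\[
\nu(f)=\Big(\sum_{i=1}^m\frac{(|f_i^+|+|f_i^-|)^2}{s_i^2}\Big)^{1/2}.
\]

\begin{prop}\label{prop:antipodal}
For antipodal inputs and $\bb=0$, every network satisfies
\[
\nu(f_\W)\le\prod_\ell\|W_\ell\|_F\le(\|\W\|^2/L)^{L/2}.
\]
Every $f\ge0$ is the output of a network of width $m+1$ for which both inequalities are equalities. Hence $R(X,f)=L\,\nu(f)^{2/L}$ for $f\ge0$.
\end{prop}

For $L\ge3$ the exponent $2/L$ is below one, so fitting a pair has increasing returns: a small step can be unprofitable when a large one is not. To prove Theorem \ref{thm:deep}, we put the $m$ pairs at widely separated scales. This creates $m$ competing solutions, each in its own range of $\|\W\|^2$. The $j$-th solution almost fits both points of each of the first $j-1$ pairs, and it requires exactly $j$ neurons. We then adjust the $m$ input scales to prescribe the $m$ losses.

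\begin{rem}
Theorem \ref{thm:deep} prescribes the drops but not $F(\infty)$, which is large compared with the drops in our construction. The next section shows that a false plateau can also be followed by the disappearance of almost all the remaining loss.
\end{rem}

\section{A Long False Plateau in Classification}

Take $X=I_N$, one-hot labels and $\beta=0$. For $L=2$, the minimum-norm interpolant needs one neuron per class, which \cite{JGHG} relates to the early flattening seen on MNIST. We consider the same data at larger depth, with a long tail of classes. There are $N=2M$ points. Of these, $M$ belong to $k$ \emph{frequent} classes, and each of the other $M$ forms its own \emph{rare} class.

\begin{thm}\label{thm:class}
Let $L\ge3$ and $n_*=\lambda^{L/(L-2)}$, and assume $n_*\ge(2k)^{L/2}\sqrt M$. There is a number $F_*\in[M,M+Ln_*/2]$ such that:
\begin{enumerate}
\item $F(n)=F_*$ whenever $k(k+1)\le n\le n_*$. At these widths, every global minimizer outputs zero on all rare inputs.
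\item For every integer $p\ge1$ with $2^p\le M$,
\[
F\big(k(k+1)+2^p(p+1)\big)\le F_*-2^p+4L\lambda\,2^{2p/L}(p+1)^{1+1/L}.
\]
\end{enumerate}
\end{thm}

The second bound is below $F_*$ once $2^p>(4L)^3n_*(p+1)^4$. Provided there are that many rare classes, the plateau is false, and for fixed $k$ and $L$ it ends between $n_*$ and $O(n_*\log^5n_*)$.

\begin{cor}
Fix $k$ and $L\ge3$. Take $M=2^p$, and choose $\lambda$ so that $n_*=M/(p+1)^5$. As $p\to\infty$,
\[
F(0)=2M,\qquad F(k(k+1))=F(\lfloor n_*\rfloor)=(1+o(1))M,\qquad F(\infty)=o(M).
\]
\end{cor}
\begin{proof}
The hypothesis of Theorem \ref{thm:class} holds for large $p$. The last term of its second bound is $4LM(p+1)^{11/L-4}=o(M)$.
\end{proof}

Regularization is known to suppress minority classes in unconstrained-feature models \cite{FHLS,DTO}. Here the suppression is caused by the width, and it ends at the same $\lambda$ when the width is large enough. The wide network passes all rare classes through a few shared neurons and separates them in the last hidden layer. The idea that such low-rank solutions beat one channel per class is due to S\'uken\'ik, Lampert and Mondelli \cite{SLM}; we implement it with a Hadamard matrix.

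\section{Conclusion}

We have determined, up to an additive constant, the possible loss--width curves of $L_2$-regularized ReLU networks with the square loss. With one hidden layer, a single exactly flat step proves that the plateau has begun. With more layers, flat steps can be placed anywhere and are stable under perturbations of the data. This does not show that any particular empirical plateau is false, but it shows that flatness alone is insufficient evidence. We have not settled whether $F(\infty)$ can be prescribed along with the drops for $L\ge3$, or what happens for the cross-entropy loss.

\begin{thebibliography}{99}
\bibitem{BMP} F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
\bibitem{B} S. Bernstein. Sur le probl\`eme inverse de la th\'eorie de la meilleure approximation des fonctions continues. \emph{C. R. Acad. Sci. Paris}, 206, 1938.
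\bibitem{DTO} H. Dang, T. Tran, S. Osher, H. Tran-The, N. Ho and T. Nguyen. Neural collapse in deep linear networks: from balanced to imbalanced data. \emph{ICML}, 2023.
\bibitem{DJK} S. Dereich, A. Jentzen and S. Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. arXiv:2302.14690, 2023.
\bibitem{EP} T. Ergen and M. Pilanci. Revealing the structure of deep neural networks via convex duality. \emph{ICML}, 2021.
\bibitem{FHLS} C. Fang, H. He, Q. Long and W. J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS}, 118, 2021.
\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v s. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17, 1996.
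\bibitem{HV} B. D. Haeffele and R. Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{JGHG} A. Jacot, E. Golikov, C. Hongler and F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. \emph{NeurIPS}, 2022. arXiv:2205.15809.
\bibitem{K} W. Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104, 1997.
\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{OP} G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
\bibitem{SPLN} J. Shenouda, R. Parhi, K. Lee and R. D. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. \emph{JMLR}, 25, 2024.
\bibitem{SLM} P. S\'uken\'ik, C. Lampert and M. Mondelli. Neural collapse versus low-rank bias: is deep neural collapse really optimal? \emph{NeurIPS}, 2024.
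\bibitem{T} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.
\bibitem{WEP} Y. Wang, T. Ergen and M. Pilanci. Parallel deep neural networks have zero duality gap. \emph{ICLR}, 2023.
\bibitem{ZLM} L. Ziyin, B. Li and X. Meng. Exact solutions of a deep linear network. \emph{NeurIPS}, 2022.
\end{thebibliography}

\newpage
\appendix

\noindent The remaining proofs appear in this order:
\begin{enumerate}
\item Section \ref{app:positive} proves Lemma \ref{lem:exposed} and Proposition \ref{prop:antipodal}.
\item Section \ref{app:deep} proves Theorem \ref{thm:deep}.
\item Section \ref{app:shallow} proves Theorem \ref{thm:shallow}.
\item Section \ref{app:class} proves Theorem \ref{thm:class}.
\end{enumerate}
We twice use the Poincar\'e--Miranda theorem \cite{K}: a continuous map from a box in $\R^m$ to $\R^m$ has a zero if, for every $j$, its $j$-th component is positive on one of the two faces orthogonal to $e_j$ and negative on the other.

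\section{Positive Residuals}\label{app:positive}

\begin{proof}[Proof of Lemma \ref{lem:exposed}]
Write $P=P(r)>0$ and $\rho=\sum_ar_a$. For every $w$,
\begin{equation}\label{eq:first}
\sum_ar_a\sigma(w\cdot\bar x_a)=\max_S\ w\cdot\sum_{a\in S}r_a\bar x_a\le P\|w\|.
\end{equation}
Equality holds exactly when $w$ is a nonnegative multiple of $w_S$ for an $r$-optimal $S$.

For $1\le\ell<L$, let $v_\ell=\sigma(Z_\ell)r$ and $\bar v_\ell=Z_\ell^\sigma r=(v_\ell,\beta_\ell\rho)$. The entries of $Z_\ell^\sigma$ are nonnegative, so every row $w$ of $W_{\ell+1}$ satisfies
\begin{equation}\label{eq:later}
\sigma(w^TZ_\ell^\sigma)\,r\le\sigma(w)\cdot\bar v_\ell\le\|w\|\,\|\bar v_\ell\|.
\end{equation}
If $\bar v_\ell\ne0$, equality holds throughout exactly when $w$ is a nonnegative multiple of $\bar v_\ell$. Define
\[
B_1=t_1P,\qquad \bar B_\ell=(B_\ell^2+\beta_\ell^2\rho^2)^{1/2},\qquad B_{\ell+1}=t_{\ell+1}\bar B_\ell.
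\]
Summing the squares of \eqref{eq:first} and \eqref{eq:later} over the rows gives $\|v_\ell\|\le B_\ell$ and $\langle r,f\rangle\le B_L$. Each step of the recursion is strictly increasing. Hence $\langle r,f\rangle=B_L$ if and only if:
\begin{itemize}
\item the rows of $W_1$ are $t_1\sqrt{\pi_k}\,w_{S_k}$, for a probability vector $\pi$ and $r$-optimal sets $S_k$;
\item for $\ell\ge1$, the rows of $W_{\ell+1}$ are $c_{\ell,k}\bar v_\ell/\bar B_\ell$, with $c_{\ell,k}\ge0$ and $\sum_kc_{\ell,k}^2=t_{\ell+1}^2$.
\end{itemize}
For any $\pi$ and $S_k$, these conditions can be met with one neuron in each later layer.

For such a network, put $\phi=\sum_k\pi_k\phi_{S_k}$ and $E_\ell=(Z_\ell^\sigma)^T\bar v_\ell$. Substitution gives
\[
E_1=t_1^2P\phi+\beta_1^2\rho\one,\qquad
E_{\ell+1}=t_{\ell+1}^2E_\ell+\beta_{\ell+1}^2\rho\one,\qquad
f=t_LE_{L-1}/\bar B_{L-1}.
\]
Thus $f=\kappa\phi+\kappa'\one$, with constants that do not depend on $\pi$, $S_k$ or $c_{\ell,k}$. This proves the first two parts.

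If $\bb=0$, then $\kappa'=0$ and $B_L=P\prod_\ell t_\ell$. Every network of budget $t$ satisfies $\sum_ar_a|f_a|\le|W_L|\bar v_{L-1}\le B_L$, where $|W_L|$ is taken entrywise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:antipodal}]
The pairs are mutually orthogonal. For $r>0$, a set is therefore $r$-optimal exactly when it contains a single point from each pair, and that point has the largest value of $r$ in its pair. Writing $\rho_i=\max(r_i^+,r_i^-)$, we get
\begin{equation}\label{eq:atoms}
P(r)^2=\sum_is_i^2\rho_i^2,\qquad
(\phi_S)_i^\pm=\frac{s_i^2\rho_i}{P(r)}\,1_{\{(i,\pm)\in S\}}.
\end{equation}
Take $r_i^+=r_i^-=\rho_i$ in the third part of Lemma \ref{lem:exposed} and optimize over $\rho_i>0$. This gives the first inequality, which is trivial if some $W_\ell$ vanishes. The second is the AM--GM inequality.

Given $f\ge0$, let $q_i=f_i^-/(f_i^++f_i^-)$, with $0/0=0$. By Carath\'eodory's theorem, $q=\sum_{k=1}^{m+1}\pi_k\omega_k$ for a probability vector $\pi$ and points $\omega_k\in\{0,1\}^m$. Set
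\[
w_{k,i}=(-1)^{\omega_{k,i}}(f_i^++f_i^-)/s_i.
\]
Then $\|w_k\|=\nu(f)$, and $\sum_k\pi_k\sigma(w_k\cdot x)$ takes the values $f$ on the data. Use the rows $\sqrt{\pi_k}w_k$ in the first layer, the single row $(\sqrt{\pi_k})_k$ in the second, and the weight $1$ in each later layer. The product of the layer norms is $\nu(f)$. Rescaling the layers to have equal norms completes the proof.
\end{proof}

\section{Prescribing the Drops of a Deep Network}\label{app:deep}

Throughout this section, $L\ge3$, $N=2m$ and $\bar n=N(N+1)$. We take $\lambda=1/L$ until the final rescaling. An \emph{instance} is a triple
\[
\xi=(X,y,\bb)\in\R^{m\times N}\times\R^N\times[0,\infty)^L,
\]
with datapoints indexed by $(i,\pm)$.

\subsection{A single pair}

For $0<\theta<1$ and $u\ge0$, let
\[
g_\theta(u)=\max_{|a|+|b|\le u}\big[1+\theta^2-(1-a)^2-(\theta-b)^2\big].
\]
The maximizer and the derivative are as follows:
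\begin{equation}\label{eq:pair}
\begin{array}{c|c|c}
\text{range}&(a,b)&g_\theta'(u)\\ \hline
0\le u\le1-\theta&(u,0)&2(1-u)\\
1-\theta\le u\le1+\theta&(1,\theta)-\frac{1+\theta-u}{2}(1,1)&1+\theta-u\\
u\ge1+\theta&(1,\theta)&0
\end{array}
\end{equation}
In particular, $g_\theta$ is concave and $C^1$, and $g_\theta(u)\le\min(2u,2)$.

The function $(2u-u^2)/u^{2/L}$ has a unique maximum on $(0,\infty)$, at $u_*=(L-2)/(L-1)$. Its value $\mu$ there exceeds its value $1$ at $u=1$. For small $\theta$, we have $u_*<1-\theta$ and $(1+\theta^2)/(1-\theta)^{2/L}<\mu$. Then $g_\theta(u)/u^{2/L}$ also has its unique maximum $\mu$ at $u_*$, and it tends to zero as $u\to0$ and as $u\to\infty$.

Fix $\theta_1,\dots,\theta_m$ this small, and write $g_i=g_{\theta_i}$. Let $\Delta_j\subset\R^j$ be the union of the convex hulls of at most $j$ points of $\{0,1\}^j$. It is closed and has measure zero, so we may also require
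\begin{equation}\label{eq:generic}
\Big(\frac{\theta_i}{1+\theta_i}\Big)_{i\le j}\notin\Delta_j\qquad(1\le j<m).
\end{equation}

\subsection{Separation of scales}

Let $H$ be large, and put $h_i=H^i$, $\tau_*=\mu^{-L/2}$ and $Q=[\tau_*/2,2\tau_*]^m$. For $\tau\in Q$, let $\xi_\tau$ be the instance
\[
x_i^\pm=\pm s_ie_i,\qquad s_i=\tau_ih_i^{1-L},\qquad
(y_i^+,y_i^-)=h_i(1,\theta_i),\qquad\bb=0.
\]
We divide the values of the penalty into the intervals $I_0=[0,H]$ and $I_j=[H^{2j-1},H^{2j+1}]$, $1\le j\le m$. For any instance $\xi$, define
\[
V_j(n,\xi)=\min\big\{\|f_\W-y\|^2+T:\ T\in I_j,\ \|\W\|^2\le LT,\ \W\text{ of width }n\big\},
\]
and abbreviate $V_j(\xi)=V_j(\bar n,\xi)$. The feasible set is compact and independent of $\xi$. Hence these functions are continuous in $\xi$, and limits of minimizers are minimizers.

A global minimizer of the loss has penalty at most $\|y\|^2$. Consequently,
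\begin{equation}\label{eq:windows}
F(n)=\min_{0\le j\le m}V_j(n,\xi)\qquad\text{if }\|y\|^2<H^{2m+1}.
\end{equation}
This condition holds near every $\xi_\tau$ when $H>2m$.

The maximizers in \eqref{eq:pair} are nonnegative, so Proposition \ref{prop:antipodal} gives
\[
V_j(\xi_\tau)=\|y\|^2+\min_{T\in I_j}\big(T-\Gamma(T)\big),
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma(T)=\max\Big\{\sum_ih_i^2g_i(u_i):\ u\ge0,\ \sum_i\frac{h_i^{2L}u_i^2}{\tau_i^2}\le T^L\Big\}.
\end{equation}
If $(T,\W)$ attains $V_j(\xi_\tau)$, then $f=f_\W$ is the Euclidean projection of $y$ onto $\{\nu\le T^{L/2}\}$. The numbers $u_i=(|f_i^+|+|f_i^-|)/h_i$ are then optimal in \eqref{eq:Gamma}, and $(f_i^+,f_i^-)/h_i$ is given by \eqref{eq:pair}.

\begin{lem}\label{lem:stages}
For sufficiently large $H$, the following hold for all $\tau\in Q$ and $1\le j\le m$.
\begin{enumerate}
\item $\Gamma(T)<T$ for $T\in I_0\setminus\{0\}$.
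\item $V_j(\xi_\tau)>\|y\|^2$ if $\tau_j=\tau_*/2$, and $V_j(\xi_\tau)<\|y\|^2$ if $\tau_j=2\tau_*$.
\item Suppose $V_j(\xi_\tau)=\|y\|^2$. Let $(T,\W)$ attain this value, with output $f$ and residual $r=y-f$. Then $\nu(f)=T^{L/2}$, all entries of $r$ are positive, and $r_i^+>r_i^-$ for $i\ge j$. If $j\ge2$, then also
\[
\Big(\frac{f_i^-}{f_i^++f_i^-}\Big)_{i<j}\notin\Delta_{j-1}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
All estimates below are uniform in $\tau\in Q$ as $H\to\infty$. Let $T>0$ and $a_i=T/h_i^2$. A feasible $u$ in \eqref{eq:Gamma} has $u_i\le\tau_ia_i^{L/2}$, so
\[
\frac{h_i^2g_i(u_i)}T\le\min\Big(2\tau_ia_i^{L/2-1},\frac2{a_i}\Big).
\]
If $T\in I_j$ and $i\ne j$, then $a_i\le1/H$ or $a_i\ge H$. Since $L\ge3$, the right-hand side is $O(H^{-1/2})$. The case $j=0$ proves the first claim.

For $j\ge1$ and $u_j>0$, the remaining term satisfies
\begin{equation}\label{eq:peak}
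\frac{h_j^2g_j(u_j)}T\le\tau_j^{2/L}\frac{g_j(u_j)}{u_j^{2/L}}\le(\tau_j/\tau_*)^{2/L}.
\end{equation}
Both inequalities are equalities for $u=u_*e_j$ and $T=h_j^2(u_*/\tau_j)^{2/L}$. This choice is feasible, and $T\in I_j$ for large $H$. Therefore
\[
(\tau_j/\tau_*)^{2/L}\le\max_{T\in I_j}\frac{\Gamma(T)}T\le(\tau_j/\tau_*)^{2/L}+O(H^{-1/2}),
\]
which proves the second claim.

In the third claim, this maximum equals $1$ and is attained at the given $T$. Hence $\tau_j\le\tau_*$, and \eqref{eq:peak} yields
\[
g_j(u_j)/u_j^{2/L}\ge\mu\big(1-O(H^{-1/2})\big).
\]
It follows that $u_j\to u_*$. For $i>j$ we have $u_i\le\tau_iH^{-L/2}\to0$. Thus $u_i<1-\theta_i$ for all $i\ge j$ when $H$ is large, and \eqref{eq:pair} gives $r_i^+>r_i^-$ for these indices.

Problem \eqref{eq:Gamma} maximizes a concave $C^1$ function over a convex set with a strictly feasible point. Since $g_i'(0)>0$, its optimality conditions force $u_i>0$ for all $i$, and
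\[
g_i'(u_i)=\zeta\,h_i^{2L-2}u_i/\tau_i^2
\]
for a multiplier $\zeta\ge0$. The equation for $i=j$ shows that $\zeta>0$ and $\zeta=O(h_j^{2-2L})$. The constraint is therefore active, which means $\nu(f)=T^{L/2}$. Also $g_i'(u_i)>0$ for all $i$, so $u_i<1+\theta_i$ and $r>0$.

Finally, for $i<j$ we get $g_i'(u_i)=O(H^{2-2L})$. Hence $u_i\to1+\theta_i$ and $(f_i^+,f_i^-)/h_i\to(1,\theta_i)$. The last assertion follows from \eqref{eq:generic}, because $\Delta_{j-1}$ is closed.
\end{proof}

\subsection{The width required at each scale}

Fix $H>2m$ as in Lemma \ref{lem:stages}. Consider the compact set of instances at which all scales tie with the zero network:
\[
\mathcal T=\{\xi_\tau:\ \tau\in Q,\ V_1(\xi_\tau)=\dots=V_m(\xi_\tau)=\|y\|^2\}.
\]
Call an instance \emph{aligned} if
\[
\varepsilon\varepsilon'\,\bar x_i^\varepsilon\cdot\bar x_k^{\varepsilon'}>0
\qquad\text{for all }i\ne k\text{ and }\varepsilon,\varepsilon'\in\{+,-\}.
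\]
This is an open condition.

\begin{lem}\label{lem:width}
There is an open set of instances $U\supset\mathcal T$ on which \eqref{eq:windows} holds and, for $1\le j\le m$:
\begin{enumerate}
\item $V_0(\xi)\ge F(0)$;
\item $V_j(j-1,\xi)>F(0)$;
\item $V_j(j,\xi)=V_j(\xi)$ if $\xi$ is aligned.
\end{enumerate}
\end{lem}
\begin{proof}
It suffices to prove each claim in a neighborhood of a given $\xi^*\in\mathcal T$.

\textbf{Small weights.} Let $\xi\to\xi^*$ along a sequence, and let $(T,\W)$ attain $V_0(\xi)$. By the first part of Lemma \ref{lem:stages}, $\W\to0$. Let $\W'$ consist of all the weights except the output bias. Setting $\W'$ to zero changes the output by at most
\[
\|\W'\|\,\|\sigma(Z_{L-1})\|_F\le\|\W'\|^2\|Z_{L-2}^\sigma\|_F.
\]
We have $Z_{L-2}^\sigma\to0$, because $L-2\ge1$, $\W\to0$ and $\bb\to0$. The squared error thus changes by $o(\|\W'\|^2)$, while the penalty decreases by $\|\W'\|^2/L$. Eventually, therefore, $V_0(\xi)\ge\mathcal L_{1/L}(\W)\ge F(0)$.

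\textbf{Minimizers at $\xi^*$.} For the other two claims, consider any $(T,\W)$ attaining $V_j(\xi^*)$, with output $f$ and residual $r$. Since $\nu(f)=T^{L/2}$, Proposition \ref{prop:antipodal} forces all the layer norms $t_\ell$ to equal $\sqrt T$. It also gives
\[
f\in\conv\mathcal O_t\subset\{\nu\le T^{L/2}\}.
\]
As $f$ is the projection of $y$ onto the larger set, it is also the projection onto $\conv\mathcal O_t$. In particular, $f$ maximizes $\langle r,\cdot\rangle$ over $\mathcal O_t$.

\textbf{Fewer than $j$ neurons do not suffice.} By continuity, it is enough to prove the second claim at $\xi^*$, where $F(0)=\|y\|^2$. If it fails there, a network of width $j-1$ attains $V_j(\xi^*)$. For $j=1$ its output is zero, contradicting $\nu(f)=T^{L/2}$. For $j\ge2$, Lemma \ref{lem:exposed} gives $f=\kappa\sum_{k=1}^{j-1}\pi_k\phi_{S_k}$. By \eqref{eq:atoms},
\[
\frac{f_i^-}{f_i^++f_i^-}=\sum_{k=1}^{j-1}\pi_k\,1_{\{(i,-)\in S_k\}}\qquad(i<j).
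\]
This vector lies in $\Delta_{j-1}$, contradicting Lemma \ref{lem:stages}.

\textbf{$j$ neurons suffice.} Suppose that the third claim fails along a sequence of aligned instances $\xi\to\xi^*$. Choose minimizers for $V_j(\xi)$, and pass to a subsequence on which they converge to a minimizer at $\xi^*$, with residual $r^*$.

For each term of the sequence, let $t$ be the vector of layer norms of the minimizer. Let $\hat f$ be the projection of $y$ onto $\conv\mathcal O_t$, and put $r=y-\hat f$. The set $\mathcal O_t$ is the image of a fixed product of unit balls under a map that is jointly continuous in the weights, $t$ and $\xi$. So its convex hull varies continuously in the Hausdorff metric, and the projection varies continuously too. By the description of the minimizers at $\xi^*$, we obtain $r\to r^*>0$.

There are finitely many subsets of the data, so eventually every $r$-optimal set for $\xi$ is $r^*$-optimal for $\xi^*$. Such a set contains exactly one point of each pair. By Lemma \ref{lem:stages}, this point is $(i,+)$ for $i\ge j$. We may therefore identify the set with the subset $J\subset\{1,\dots,j-1\}$ of pairs in which it selects $(i,-)$. These subsets maximize
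\[
\Psi(J)=\Big\|\sum_{i=1}^mr_i^+\bar x_i^+-\sum_{i\in J}b_i\Big\|^2,
\qquad b_i=r_i^+\bar x_i^+-r_i^-\bar x_i^-.
\]
Alignment and $r>0$ imply $b_i\cdot b_k>0$ for $i\ne k$. We now use the standard argument for supermodular functions \cite{T}. If neither of $J,J'$ contains the other, then
\[
\Psi(J\cup J')+\Psi(J\cap J')-\Psi(J)-\Psi(J')
=2\sum_{i\in J\setminus J'}\sum_{k\in J'\setminus J}b_i\cdot b_k>0,
\]
so they cannot both be maximizers. The maximizers thus form a chain of subsets of $\{1,\dots,j-1\}$, and there are at most $j$ of them.

By Corollary \ref{cor:positive}, $\hat f$ is the output of a network of width $j$ and budget $t$. Its error is at most that of the chosen minimizer, whose output lies in $\mathcal O_t$. Hence $V_j(j,\xi)=V_j(\xi)$, a contradiction.
\end{proof}

Each $V_j(n,\xi)$ is nonincreasing in $n$, and $F(n)\le F(0)$. Lemma \ref{lem:width} therefore gives, for every aligned $\xi\in U$ and every $n\le\bar n$,
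\begin{equation}\label{eq:curve}
F(n)=\min\big\{F(0),V_1(\xi),\dots,V_{\min(n,m)}(\xi)\big\}.
\end{equation}

\subsection{Tuning the losses}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Set $G_j=d_1+\dots+d_j$ if $d_j>0$, and $G_j=-1$ if $d_j=0$. Let $\xi(\tau,\eta,\bb)$ have the labels of $\xi_\tau$, the biases $\bb$ and the inputs
\[
x_i^\pm=\pm s_i(e_i+\eta\one).
\]
For $\xi=\xi(\tau,\eta,\bb)$, consider the following equations in $\tau\in Q$:
\begin{equation}\label{eq:tune}
V_j(\xi)-F(0)+\delta G_j=0\qquad(1\le j\le m).
\end{equation}
At $(\eta,\bb,\delta)=0$, the left-hand sides have strictly opposite signs on the corresponding opposite faces of $Q$, by Lemma \ref{lem:stages}. These signs persist for small $(\eta,\bb,\delta)$, so the Poincar\'e--Miranda theorem gives a solution. As $(\eta,\bb,\delta)\to0$, every limit point of the resulting instances belongs to $\mathcal T$. By compactness, all these instances lie in $U$ once the parameters are small enough.

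Fix such small $\eta,\delta>0$. For $i\ne k$,
\[
\varepsilon\varepsilon'\,\bar x_i^\varepsilon\cdot\bar x_k^{\varepsilon'}
=s_is_k(2\eta+m\eta^2)+\varepsilon\varepsilon'\beta_0^2.
\]
Thus, for every sufficiently small $\bb$, including $\bb=0$, the solution is an aligned instance in $U$. Equations \eqref{eq:curve} and \eqref{eq:tune} give
\[
F(n)=F(0)-\delta\sum_{j\le\min(n,m)}d_j\qquad(n\le\bar n).
\]

At this instance, $V_j>F(0)$ when $d_j=0$, and $V_j<\min\{F(0),V_1,\dots,V_{j-1}\}$ when $d_j>0$. These strict inequalities, alignment and membership in $U$ all persist under arbitrary small perturbations of $(X,y)$. By \eqref{eq:curve}, so does the set of widths with a positive drop.

Finally, apply Lemma \ref{lem:scale} with $c=\delta^{-1/2}$ and $A=\sqrt{L\lambda}/c$, where $\lambda$ is the desired regularization. The required biases $\beta_\ell=\beta/(cA^{L-\ell})$ are small when $\lambda$ is large, and vanish when $\beta=0$. The drops become $d_1,\dots,d_m,0,\dots$ up to width $\bar n=N(N+1)$. Beyond that width the curve is constant by \cite{JGHG}.
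\end{proof}

\section{Prescribing the Drops of a Shallow Network}\label{app:shallow}

Write a shallow network as $x\mapsto\sum_kv_k\sigma(w_k\cdot\bar x)+\beta b$. Let $r=Y-Z_2$, with columns $r_a$. We use the usual optimality certificate.

\begin{lem}\label{lem:certificate}
A shallow network is optimal over all widths if
\begin{equation}\label{eq:certificate}
\Big\|\sum_ar_a\sigma(w\cdot\bar x_a)\Big\|\le\lambda\|w\|\ \text{ for all }w,\qquad
\beta\sum_ar_a=\lambda b,\qquad
2\langle r,Z_2\rangle=\lambda(\|\W\|^2+\|b\|^2).
\end{equation}
\end{lem}
\begin{proof}
For any other network $\W'$, the first two conditions give
\[
2\langle r,Z_2'\rangle\le2\lambda\sum_k\|v_k'\|\|w_k'\|+2\lambda\,b\cdot b'\le\lambda(\|\W'\|^2+\|b\|^2).
\]
Together with the third, this yields
\[
\mathcal L_\lambda(\W')-\mathcal L_\lambda(\W)
=\|Z_2'-Z_2\|_F^2-2\langle r,Z_2'-Z_2\rangle+\lambda(\|\W'\|^2-\|\W\|^2)\ge0.\qedhere
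\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shallow}]
\textbf{No false plateau.} Suppose $F(n)=F(n+1)$, and take a minimizer of width $n$. Adding a neuron with weights $\sqrt\epsilon\,v$ and $\sqrt\epsilon\,w$, for unit vectors $v,w$, changes the loss by
\[
2\epsilon\Big(\lambda-v\cdot\sum_ar_a\sigma(w\cdot\bar x_a)\Big)+O(\epsilon^2).
\]
This change is nonnegative, which gives the first condition in \eqref{eq:certificate}. The second is stationarity in $b$. The third follows from the second and stationarity under a common rescaling of all $v_k$ and $w_k$. Hence $F(n)=F(\infty)$.

\textbf{A function that needs $j$ neurons.} On $\R^j$, let
\[
\psi_j(z)=\sigma(z_1)-\sum_{i=2}^j\sigma(z_i).
\]
We claim that every line through $te_1$, $t>0$, meets the zero set of $\psi_j$ within distance $2t\sqrt j$ of $te_1$. Let $v$ be its unit direction. If $|v_1|\ge1/(2\sqrt j)$, we reach $z_1=0$ within that distance. Otherwise $|v_i|\ge1/\sqrt j$ for some $i\ge2$, and moving that distance in the direction of increasing $z_i$ gives $z_i\ge2t\ge z_1$. In both cases we reach a point where $\psi_j\le0$. Since $\psi_j(te_1)>0$, the claim follows by continuity.

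\textbf{The dataset.} The input space is $\R^1\oplus\dots\oplus\R^m$, with orthonormal basis $e_{j,i}$, $i\le j\le m$. Put $c_1=1$ and $c_i=-1$ for $i\ge2$. For $0\le n\le m$, define
\[
f_n(x)=\sum_{i=1}^nc_i\,\sigma\Big(\sum_{j=i}^ne_{j,i}\cdot x\Big).
\]
On the $j$-th block, $f_n$ equals $\psi_j$ if $j\le n$ and vanishes otherwise. The weight vectors $w_i=\sum_{j=i}^me_{j,i}$ of $f_m$ are orthogonal. Let $\hat w_i=w_i/\|w_i\|$, $J_+=\{1\}$ and $J_-=\{2,\dots,m\}$.

For parameters $t_j>0$ with $t_j^2\in[d_j/2,2d_j]$, the dataset consists of three groups:
\begin{enumerate}
\item For each $j$, the point $t_je_{j,1}$ with label $t_j$.
\item For each $j$, a finite $\lambda^2$-net $D_j$ of the set $\{\psi_j=0,\ \|z\|\le3\sqrt{2jd_j}\}$ in the $j$-th block, contained in that set. Each of its points has label $0$ and is repeated $\lceil\lambda^{-2}\rceil$ times.
\item For each sign $\pm$ and each $\varepsilon\in\{-1,1\}^{J_\pm}$, the point $x=\sqrt\lambda\sum_{i\in J_\pm}\varepsilon_i\hat w_i$ with label $f_m(x)\pm2^{1-|J_\pm|}\sqrt\lambda$.
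\end{enumerate}
Below, $O(\cdot)$ refers to $\lambda\to0$ and is uniform in $t$.

\textbf{No drop after width $m$.} Realize $f_m$ with zero biases and balanced neurons, so that $\|\W\|^2=2\sum_i\|w_i\|$. Its residual is supported on the third group and sums to zero. For a vector $w$ and a scalar $c$,
\begin{equation}\label{eq:random}
\sum_ar_a\sigma(w\cdot x_a+c)
=2\sqrt\lambda\,\Big[\mathbb E\,\sigma(\sqrt\lambda S_++c)-\mathbb E\,\sigma(\sqrt\lambda S_-+c)\Big],
\end{equation}
where $S_\pm=\sum_{i\in J_\pm}\varepsilon_i\,w\cdot\hat w_i$, with independent uniform signs. These variables are symmetric and satisfy $\mathbb E|S_\pm|\le\|w\|$. By convexity and subadditivity of $\sigma$, both expectations in \eqref{eq:random} lie in $[\sigma(c),\sigma(c)+\sqrt\lambda\|w\|/2]$. Thus \eqref{eq:random} is at most $\lambda\|w\|$ in absolute value.

At $(w,c)=(w_i,0)$, expression \eqref{eq:random} equals $c_i\lambda\|w_i\|$, so $2\langle r,f_m\rangle=\lambda\|\W\|^2$. Lemma \ref{lem:certificate} now gives $F(m)=F(\infty)=O(\lambda)$.

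\textbf{The first $m$ drops.} On the third group, both $f_n$ and the labels are $O(\sqrt\lambda)$. Evaluating the loss at $f_n$ gives
\[
F(n)\le\sum_{j>n}t_j^2+O(\lambda).
\]
Conversely, let $h$ be the function computed by a minimizer of width $n<m$. Its loss is $O(1)$. Hence its Lipschitz constant is at most $\|\W\|^2/2=O(1/\lambda)$, and $|h|=O(\lambda)$ on every $D_j$.

For $j>n$, some unit vector of the $j$-th block is orthogonal to all $n$ input weight vectors. The function $h$ is constant on the line through $t_je_{j,1}$ in that direction. By the claim above, this line passes within distance $\lambda^2$ of $D_j$. Therefore $|h(t_je_{j,1})|=O(\lambda)$, and $F(n)\ge\sum_{j>n}t_j^2-O(\lambda)$.

We have shown that $F(n-1)-F(n)=t_n^2+O(\lambda)$ for $1\le n\le m$. These drops are continuous in $t$. For small $\lambda$, the Poincar\'e--Miranda theorem gives a choice of $t$ for which they equal $d_1,\dots,d_m$. If $\beta=0$, Lemma \ref{lem:scale} with $c=1$ extends the result to every $\lambda>0$.
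\end{proof}

\section{The Classification Example}\label{app:class}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Note that $\lambda=n_*^{1-2/L}$. Since $\beta=0$, we omit the bias columns.

\textbf{The frequent classes.} Let $F_{\rm fr}$ be the curve of the frequent classes alone, and let $M_1,\dots,M_k$ be their sizes. Given $W_2,\dots,W_L$, the loss separates over the columns of $W_1$. We can thus choose a minimizer whose columns are equal within each class. Multiplying the column of class $c$ by $\sqrt{M_c}$ identifies $F_{\rm fr}$ with the curve of the $k$-point dataset $(I_k,\operatorname{diag}(\sqrt{M_c}))$. It is therefore constant from width $k(k+1)$ on. A diagonal interpolating network shows that
\[
F_{\rm fr}(\infty)\le\lambda L\sum_cM_c^{1/L}\le\lambda LkM^{1/L}\le Ln_*/2.
\]
Set $F_*=M+F_{\rm fr}(\infty)$. Ignoring the rare classes gives $F(n)\le F_*$ for $n\ge k(k+1)$.

\textbf{Narrow networks ignore the rare classes.} Let $k(k+1)\le n\le n_*$, and let $\W$ be a minimizer of width $n$. Denote by $A$ the rare columns of $W_1$, by $B$ the rare rows of $W_L$, and by $C$ the corresponding $M\times M$ block of $Z_L$. Since $C$ has rank at most $n$, we have $\|C-I_M\|_F^2\ge M-n$. Consequently,
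\[
\lambda\|\W\|^2\le F_*-(M-n)\le(1+L/2)n_*<Ln_*.
\]
The layers of a minimizer have equal norms, since otherwise rescaling them would lower the penalty. Thus $\|W_\ell\|_F<n_*^{1/L}$, and
\[
\gamma:=\prod_{\ell=2}^{L-1}\|W_\ell\|_F<\lambda.
\]
The ReLU does not increase Frobenius norms, so $\operatorname{Tr}C\le\gamma\|A\|_F\|B\|_F$.

Now set $A$ and $B$ to zero. The frequent block of the output is unchanged, and the two off-diagonal blocks become equal to their zero targets. The error in the rare block increases by $2\operatorname{Tr}C-\|C\|_F^2$. The total change in the loss is therefore at most
\[
(\gamma-\lambda)(\|A\|_F^2+\|B\|_F^2).
\]
Minimality forces $A=0$ and $B=0$. Hence $F(n)=M+F_{\rm fr}(n)=F_*$.

\textbf{Wide networks fit them together.} Index $2^p$ of the rare classes by $b\in\{0,1\}^p$. On the integers $0\le s\le p$, we have
\[
(-1)^s=\sum_{i=-1}^{p-1}c_i\,\sigma(s-i),
\]
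where $c_{-1}=1$, $c_0=-3$, and $c_i=4(-1)^{i+1}$ for $i\ge1$. Define a network as follows.
\begin{itemize}
\item The column of $W_1$ for input $b$ is $(b,\sqrt p)\in\R^{p+1}$. Thus $\|W_1\|_F^2\le2p\,2^p$.
\item The next $L-3$ layers are identity matrices, each of squared norm $p+1$.
\item $W_{L-1}$ has the row $(a,-i/\sqrt p)$ for each $a\in\{0,1\}^p$ and $-1\le i\le p-1$. This neuron computes $\sigma(a\cdot b-i)$, and $\|W_{L-1}\|_F^2\le2p(p+1)2^p$.
\item The weight from neuron $(a,i)$ to output $b'$ is $2^{-p}(-1)^{a\cdot b'}c_i$. Thus $\|W_L\|_F^2\le16(p+1)$.
\end{itemize}
On input $b$, output $b'$ equals $2^{-p}\sum_a(-1)^{a\cdot b'+a\cdot b}=1_{\{b=b'\}}$. The product of the squared layer norms is at most $64\cdot4^p(p+1)^{L+1}$. After the layers are rescaled to equal norms, we have
\[
\|\W\|^2\le4L\,2^{2p/L}(p+1)^{1+1/L}.
\]
This network has width at most $2^p(p+1)$. Placing it side by side with an optimal network of width $k(k+1)$ for the frequent classes proves the second bound.
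\end{proof}

\end{document}
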